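# A short proof of the stability estimate for direct multi-window STFT phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal can be recovered directly from several spectrograms by dividing by the ambiguity functions of the windows wherever these are large. Alaifari and Yang bounded the total error of two such methods, one with rotated Gauss windows and one with Hermite windows. Their proof passes through an intermediate noise-free reconstruction and four auxiliary results. We derive both bounds, with their explicit constants, from one identity in the time-frequency plane and one application of Minkowski's inequality. The proof needs no auxiliary lemma and applies to arbitrary square-integrable windows. It also avoids an incorrect step in the original treatment of Hermite windows. Separately, we correct the printed definition of one constant and show that the correction is necessary.

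## 1. Introduction

Detectors in ptychography and diffraction imaging record intensities, and many audio methods work with spectrograms alone. *Phase retrieval* is the task of recovering the signal from such data. Here the data come from the *short-time Fourier transform (STFT)* of $f\in L^2(\mathbb R)$ with a window $g\in L^2(\mathbb R)$,
$$
V_gf(x,y):=\int_{\mathbb R} f(t)\overline{g(t-x)}e^{-2\pi ity}\,dt .
$$

Direct inversion rests on two classical facts about the *ambiguity function*
$$
\mathcal Af(x,y):=\int_{\mathbb R} f(t+x/2)\overline{f(t-x/2)}e^{-2\pi ity}\,dt .
$$
First, with $\mathcal F$ the Fourier transform on $\mathbb R^2$,
$$
\mathcal F\big(|V_gf|^2\big)(y,-x)=\mathcal Af(x,y)\,\overline{\mathcal Ag(x,y)}\qquad\text{for every }(x,y)\in\mathbb R^2. \tag{1.1}
$$
This is Plancherel's theorem in the frequency variable followed by the convolution theorem in the time variable; see [2, Appendix A]. Second, set
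$$
SU(x):=\int_{\mathbb R}U(x,y)e^{\pi ixy}\,dy .
$$
If $f$ is continuous, Fourier inversion at $t=x/2$ gives
$$
S\mathcal Af(x)=f(x)\overline{f(0)}\qquad\text{whenever }\mathcal Af(x,\cdot)\in L^1(\mathbb R). \tag{1.2}
$$

Recovering $f$ by division in (1.1) is known as Wigner distribution deconvolution [12]; a discrete version is analyzed in [11]. The division is unstable because $\mathcal Ag$ decays. For a single Gauss window the problem itself is severely ill-posed [1], although local stability results are available [5, 9]. Multi-window algorithms with error bounds are given in [10] for finite signals and in [6] for compactly supported windows.

Alaifari and Yang [3] use several windows whose ambiguity functions are jointly large on a wide region $\Omega$, and they divide only there. Their main result, [3, Proposition 3.4] and its Hermite counterpart in [3, Section 3.2], bounds the $L^p$ error by the noise and the size of $\mathcal Af$ outside $\Omega$. The only proof we know of is theirs. It compares $f$ with a noise-free reconstruction and compares that with the noisy one. Each comparison needs its own perturbation argument, and the noise analysis is carried out separately for the two window families. This suggests the following question.

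**Question.** Can both total error estimates, with their constants, be obtained from a single comparison?

They can, if the comparison is made *after normalizing but before applying $S$*. At that stage the truncation error lives outside $\Omega$, the noise lives inside $\Omega$, and the normalization error is one scalar.

The tools are not new. Minkowski's inequality and the scalar inequality at the end of our proof both appear in [3]. A one-step comparison of normalized products $f(x)\overline{f(0)}/|f(0)|$ is used by Cheng, Wu and Xian [7, Theorem 4.1], who extend a result of Grohs and Liehr [8, Lemma 3.8]. Those results concern two signals in a Gaussian shift-invariant space and involve no truncation. Our contribution is the shorter argument that results from making the comparison in the time-frequency plane.

Section 2 recalls the two reconstructions. Section 3 contains the estimate and its complete proof. Section 4, which that proof does not use, gives an example concerning a misprint in [3]. Section 5 concludes.

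## 2. Multi-window reconstructions

Fix $\varepsilon>0$ and windows $g_1,\dots,g_N\in L^2(\mathbb R)$. The noisy measurements are
$$
F_j^\eta:=|V_{g_j}f|^2+\eta_j,\qquad j=1,\dots,N.
$$
Each method computes an approximation $A^\eta$ of $\mathcal Af$ on a bounded Borel set $\Omega$ and puts $A^\eta=0$ on its complement $\Omega^c$. As in [3, Section 3], the output is
$$
\widetilde f^{\,\eta}:=\frac{SA^\eta}{k^\eta},\qquad k^\eta:=|SA^\eta(0)|^{1/2}.
$$
Each method has its own noise level $\delta$.

### 2.1. Summation and Gauss windows

Suppose that $W:=\sum_j\mathcal Ag_j$ satisfies $|W|>\varepsilon$ on $\Omega$. Define
$$
A^\eta(x,y):=\frac{\mathcal F\big(\sum_jF_j^\eta\big)(y,-x)}{\overline{W(x,y)}}\quad\text{on }\Omega,\qquad \delta:=\Big\|\sum_j\eta_j\Big\|_{L^1(\mathbb R^2)}. \tag{2.1}
$$
In the first algorithm of [3], $g_j$ is the fractional Fourier transform of $a^{1/4}e^{-a\pi t^2}$ by the angle $\alpha_j=\pi j/N$, where $a>1$. In that case $W$ is positive and $\Omega=\{W>\varepsilon\}$.

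### 2.2. Patching and Hermite windows

Suppose that $\Omega$ is the disjoint union of Borel sets $\Omega_j$ with $|\mathcal Ag_j|>\varepsilon$ on $\Omega_j$. Define
$$
A^\eta(x,y):=\frac{\mathcal F(F_j^\eta)(y,-x)}{\overline{\mathcal Ag_j(x,y)}}\quad\text{on }\Omega_j,\qquad \delta:=\max_j\|\eta_j\|_{L^1(\mathbb R^2)}. \tag{2.2}
$$
In the second algorithm of [3], the $g_j$ are Hermite functions and $\Omega_j=\{|\mathcal Ag_j|>\varepsilon\}\setminus\bigcup_{i<j}\Omega_i$.

## 3. Stability estimates

### 3.1. Total error

Let $1\le p\le\infty$ and write $\|U\|_{p,1}:=\int_{\mathbb R}\|U(\cdot,y)\|_{L^p}\,dy$. By Minkowski's integral inequality, if this norm is finite, then $U(x,\cdot)\in L^1$ for almost every $x$ and
$$
\|SU\|_{L^p}\le\|U\|_{p,1}. \tag{3.1}
$$

Let $f\in L^2(\mathbb R)$ be continuous; this costs no generality, by Remark 3.3. As in [3], assume $f(0)\ne0$ and fix the global phase so that $\kappa:=f(0)>0$. Put
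$$
A:=\mathbf 1_\Omega\,\mathcal Af,\qquad M:=\|A\|_{p,1},\qquad k:=|SA(0)|^{1/2}.
$$
The size of $\Omega$ and the tail of $\mathcal Af$ are measured in the plane and on the line $x=0$:
$$
\begin{aligned}
C_p&:=\|\mathbf 1_\Omega\|_{p,1}, &\qquad \tau_p&:=\|\mathbf 1_{\Omega^c}\mathcal Af\|_{p,1},\\
C_0&:=\|\mathbf 1_\Omega(0,\cdot)\|_{L^1}, &\qquad \tau_0&:=\|(\mathbf 1_{\Omega^c}\mathcal Af)(0,\cdot)\|_{L^1}.
\end{aligned}
$$
Since $\Omega$ and $\mathcal Af$ are bounded, $C_p$, $C_0$ and $M$ are finite.

**Theorem 3.1.** *Suppose that $\tau_p,\tau_0,\delta<\infty$ and $k,k^\eta>0$. Then both reconstructions (2.1) and (2.2) satisfy*
$$
\|f-\widetilde f^{\,\eta}\|_{L^p}\le \frac{\tau_p}{\kappa}+\frac{M\tau_0}{2(\kappa k)^{3/2}}+\left(\frac{MC_0}{2(kk^\eta)^{3/2}}+\frac{C_p}{k^\eta}\right)\frac\delta\varepsilon . \tag{3.2}
$$
*In particular, $\|f-\widetilde f^{\,\eta}\|_{L^p}\le C(\tau_p+\tau_0+\delta/\varepsilon)$, where $C$ depends only on $M,\kappa,k,k^\eta,C_0$ and $C_p$.*

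*Proof.* Insert (1.1) into (2.1) or (2.2) and use $|\mathcal F\eta|\le\|\eta\|_{L^1}$. In either case, at every point of the plane,
$$
A^\eta=A+E,\qquad |E|\le\frac\delta\varepsilon\,\mathbf 1_\Omega . \tag{3.3}
$$
Since $\|\mathcal Af\|_{p,1}\le M+\tau_p<\infty$, formula (1.2) gives $f=S(\mathcal Af/\kappa)$ almost everywhere. Hence $f-\widetilde f^{\,\eta}$ is the image under $S$ of
$$
\frac{\mathcal Af}{\kappa}-\frac{A^\eta}{k^\eta}=\frac{\mathbf 1_{\Omega^c}\mathcal Af}{\kappa}-\frac{E}{k^\eta}+\Big(\frac1\kappa-\frac1{k^\eta}\Big)A,
$$
and (3.1) yields
$$
\|f-\widetilde f^{\,\eta}\|_{L^p}\le\frac{\tau_p}{\kappa}+\frac{C_p}{k^\eta}\frac\delta\varepsilon+M\Big|\frac1\kappa-\frac1{k^\eta}\Big| . \tag{3.4}
$$
The numbers $\kappa^2$, $k^2$ and $(k^\eta)^2$ are the moduli of the integrals of $\mathcal Af$, $A$ and $A+E$ over the line $x=0$. For $\kappa^2$ this is (1.2), which applies at $x=0$ because $\tau_0<\infty$. Therefore
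$$
|\kappa^2-k^2|\le\tau_0,\qquad |k^2-(k^\eta)^2|\le C_0\,\delta/\varepsilon . \tag{3.5}
$$
For $s,t>0$ we have
$$
\Big|\frac1s-\frac1t\Big|=\frac{|s^2-t^2|}{st(s+t)}\le\frac{|s^2-t^2|}{2(st)^{3/2}}.
$$
Applying this to the pairs $(\kappa,k)$ and $(k,k^\eta)$ turns (3.4) into (3.2). $\square$

The same computation gives a bound whose constants do not depend on the output.

**Corollary 3.2.** *If $\tau_p<\infty$ and $\rho:=\tau_0+C_0\delta/\varepsilon\le\frac34\kappa^2$, then $k,k^\eta\ge\kappa/2$ and*
$$
\|f-\widetilde f^{\,\eta}\|_{L^p}\le\frac{\tau_p+2C_p\delta/\varepsilon}{\kappa}+\frac{4M\rho}{3\kappa^3}.
$$

*Proof.* The bounds (3.5) do not require $k,k^\eta>0$, and they give $k,k^\eta\ge\kappa/2$. They also give $|1/\kappa-1/k^\eta|\le\rho/\big(\kappa k^\eta(\kappa+k^\eta)\big)\le4\rho/(3\kappa^3)$. Insert this into (3.4). $\square$

**Remark 3.3.** Continuity is implicit in the use of point values in [3], and it follows from $\tau_p<\infty$. Indeed, let $0\neq f\in L^2$ have $\|\mathcal Af\|_{p,1}<\infty$. For $\psi\in C_c(\mathbb R)$, Fourier inversion and Fubini's theorem give, for almost every $c$,
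$$
\overline{f(c)}\int f(x+c)\psi(x)\,dx=\iint\psi(x)\mathcal Af(x,y)e^{2\pi i(x/2+c)y}\,dx\,dy .
$$
The integral on the left is continuous in $c$. So is the one on the right, since $\psi(x)\mathcal Af(x,y)$ is integrable by Hölder's inequality. A suitable $\psi$ makes the left integral nonzero near any given point, so $f$ has a continuous representative.

The base point $0$ is no restriction either. For a base point $c$, replace the kernel of $S$ by $e^{2\pi i(x/2+c)y}$ and compare the output with $f(\cdot+c)$. The proof is unchanged.

### 3.2. Relation to the original estimates

Our $\kappa$ is the number $k^{\mathrm{true}}$ of [3]. Enlarging both $C_0$ and $C_p$ in (3.2) to $\max(C_0,C_p)$ gives [3, Proposition 3.4] for the method (2.1), and the total error estimate of [3, Section 3.2] for the method (2.2). The proof above replaces Lemmas 3.1, 3.3 and 3.6 and Propositions 3.2 and 3.4 of [3]. The noise-free reconstruction $SA/k$ is never formed, and the number $k$ serves only to reproduce the original constants. Two details deserve comment.

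**Remark 3.4.** The proof of [3, Lemma 3.6] estimates the noise on each $\Omega_j$ and then uses $\sum_j\|\mathbf 1_{\Omega_j}\|_{p,1}=\|\mathbf 1_\Omega\|_{p,1}$. This identity fails in general for $p>1$. Two unit squares side by side give $2$ on the left and $2^{1/p}$ on the right, and concentric annuli also give a strict inequality. The conclusion of that lemma is nevertheless true, by (3.3). Each point of $\Omega$ lies in exactly one $\Omega_j$, so no sum of norms arises.

**Remark 3.5.** In place of the vertical length $C_0=|\{y:(0,y)\in\Omega\}|$, the paper [3] prints the horizontal length
$$
C_{\mathbb R,\Omega}=|\{x:(x,0)\in\Omega\}|,
$$
although the integral being estimated there is over $\Omega\cap(\{0\}\times\mathbb R)$. For Hermite windows, $\Omega$ is radial. For an even number of Gauss windows, $\Omega$ is invariant under rotation by $\pi/2$; see (4.1). In these cases, which include all the multi-window experiments of [3], the two lengths agree and Theorem 3.1 gives the estimates exactly as printed. For an odd number of Gauss windows, the printed explicit inequality is false in general, as we show next.

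## 4. An example with an odd number of windows

The fractional Fourier transform rotates ambiguity functions [4]. The Gauss windows of Section 2.1 therefore satisfy
$$
\mathcal Ag_j(x,y)=\tfrac1{\sqrt2}\exp\!\Big(-\tfrac\pi2\big[a(x\cos\alpha_j-y\sin\alpha_j)^2+a^{-1}(x\sin\alpha_j+y\cos\alpha_j)^2\big]\Big). \tag{4.1}
$$
Write $\varphi(t)=e^{-\pi t^2}$, so that $\mathcal A\varphi(x,y)=2^{-1/2}e^{-\pi(x^2+y^2)/2}$.

**Proposition 4.1.** *Let $N$ be odd, $p=1$ and $\varepsilon=2^{-1/2}e^{-\pi/2}$. Use the windows (4.1) with $\Omega=\{W>\varepsilon\}$. If $C_0$ and $C_1$ in (3.2) are replaced by $\max(C_{\mathbb R,\Omega},C_1)$, the resulting inequality fails for some $a>1$, some Gaussian signal and some real integrable noise.*

*Proof.* Suppose that it always holds. Define
$$
w_s(x):=\int_{\{y:\ x^2+y^2<1\}}\mathcal A\varphi(x,y)\cos\big(\pi(x-2s)y\big)\,dy .
$$
We have $w_0(0)>0$, and two integrations by parts give $w_s(0)=\varepsilon\sin(2\pi s)/(\pi s)+O(s^{-2})$ as $s\to\infty$. Thus $s\mapsto w_s(0)$ has a first positive zero $s_0$. Fix $0<s<s_0$, take $f(t)=\varphi(\sqrt a\,t-s)$ and let $a\to\infty$. Implied constants below depend only on $s$ and $N$.

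*The region.* The term $j=N$ of $W$ shows that $\Omega$ contains the ellipse $ax^2+y^2/a<1$. Together with $\iint W=\sqrt2N$, this gives
$$
C_0\ge2\sqrt a,\qquad \pi\le C_1\le\sqrt2N/\varepsilon .
$$
As $N$ is odd, no $\cos\alpha_j$ vanishes, so $C_{\mathbb R,\Omega}=O(a^{-1/2})$. Hence $\max(C_{\mathbb R,\Omega},C_1)=C_1$ for large $a$.

*The signal.* Here $\kappa=\varphi(s)$ and $\tau_0\le1$, while $\|f\|_{L^1}$, $M$ and $\tau_1$ are $O(a^{-1/2})$. By (4.1), $W(x/\sqrt a,\sqrt a\,y)\to\mathcal A\varphi(x,y)$ whenever $y\ne0$. Dominated convergence gives, for every $x$,
$$
SA(x/\sqrt a)=\int\mathbf 1_\Omega(x/\sqrt a,\sqrt a\,y)\,\mathcal A\varphi(x,y)e^{\pi i(x-2s)y}\,dy\longrightarrow w_s(x).
$$
The number $SA(0)$ is real because $\Omega=-\Omega$. So $SA(0)=k^2$ for large $a$, and $k^2\to w_s(0)>0$.

*The noise.* Put $\lambda:=(k^2-1/a)/C_0$, which is positive for large $a$. Define $\eta_j$ by $\mathcal F\eta_j(y,-x)=-\lambda\mathcal Ag_j(x,y)$. Each $\eta_j$ is a negative Gaussian with integral $-\lambda/\sqrt2$. Consequently
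$$
E=-\lambda\mathbf 1_\Omega,\qquad k^\eta=a^{-1/2},\qquad \delta=\frac{\lambda N}{\sqrt2},\qquad \frac{C_1\delta}{\varepsilon}\le\frac{N^2k^2}{2\varepsilon^2\sqrt a}.
$$

Since $\sqrt a\,SA=\widetilde f^{\,\eta}-\sqrt a\,SE$, the assumed inequality implies
$$
\begin{aligned}
\sqrt a\,\|SA\|_{L^1}&\le\|f\|_{L^1}+\|f-\widetilde f^{\,\eta}\|_{L^1}+\sqrt a\,\frac{C_1\delta}{\varepsilon}\\
&\le O(a^{-1/2})+\big(2\sqrt a+O(a^{1/4})\big)\frac{C_1\delta}{\varepsilon}
\le\frac{N^2k^2}{\varepsilon^2}+O(a^{-1/4}).
\end{aligned}
$$
Fatou's lemma gives $\|w_s\|_{L^1}\le(N/\varepsilon)^2w_s(0)$. Letting $s\uparrow s_0$, we find that $w_{s_0}=0$ almost everywhere. But $w_{s_0}(x)>0$ for all $x<1$ close to $1$, since the cosine is then positive on the whole interval of integration. This is a contradiction. $\square$

## 5. Conclusions

Both total error estimates of Alaifari and Yang follow from one decomposition of $\mathcal Af/\kappa-A^\eta/k^\eta$. The windows and the way their measurements are combined enter only through the pointwise bound (3.3). Theorem 3.1 therefore holds for any other scheme that approximates $\mathcal Af$ on $\Omega$ with uniform error at most $\delta/\varepsilon$.
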